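# Dipole-Field Motion Planning in 3D Is Trap-Free for Every Target Pose Exactly Among Channel Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planner of He, Yao, Sun and Li leads a 3D nonholonomic robot to a target position and heading along a dipole vector field, which it bends tangentially near obstacles. We determine where the smooth form of this planner works, for static, smooth, compact obstacles with connected free space. Almost every integral curve arrives, for every target pose, if and only if the larger principal curvature of the boundary is constant along its own lines of curvature. Such *channel obstacles* can have any genus and can be arbitrarily knotted, whereas a slightly flattened ball already creates traps. We then vary the navigation field. A scale-invariant field whose paths approach the target axis with order $\lambda>1$ can handle all disjoint ellipsoids with middle-to-shortest axis ratio at most $\varrho$ if and only if $\lambda\varrho^2\le2$. Without scale invariance, twisted potential fields attain every order for any given $\varrho<\sqrt2$, and no potential field handles $\varrho>\sqrt2$.

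## I. Introduction

An aircraft or underwater vehicle often has to reach its destination from a prescribed direction. A dipole vector field (VF) encodes this requirement in closed form, since its integral curves are circles tangent to that direction at the target. He, Yao, Sun and Li [1] carried the planar dipole construction [2] to 3D. Near an obstacle they blend the field with its tangential projection, which requires only the local normal and no map.

They prove that the blended field neither enters an obstacle nor vanishes in the layer around it. These properties do not imply arrival, so it is natural to ask which obstacles the planner can get past. The question has two difficulties. The heading is a free parameter that can aim the field at any boundary point, and a trap depends on both the local curvature and the global position of the target.

Later work on terminal headings treats curvature bounds [3], [4] and initial heading mismatch [5]. Traps have mainly been studied for position targets. There, comparing the curvatures of the obstacle and of the level sets of a potential gives convergence conditions [6]–[9], and stable spurious equilibria are known to occur [10]. The closest result is that of Filippidis and Kyriakopoulos [6]. They show that Koditschek–Rimon potentials work if each obstacle contains one of its focal surfaces, and they give channel surfaces as examples. For the dipole field, we show that channel geometry is also *necessary*.

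The contributions are as follows. All concern static, smooth, compact obstacles with connected free space, and arrival from almost every initial position.

1. We characterize the environments that are trap-free for every target pose by one local equation on the boundary (Theorem 2). No convexity or parameter tuning is needed.
2. Up to isotopy, these obstacles are exactly the disjoint unions of handlebodies. Consequently, every free space is diffeomorphic to a trap-free one (Theorem 3).
3. For scale-invariant fields, we find the exact trade-off $\lambda\varrho^2\le2$ between the order of approach and the flatness of ellipsoidal obstacles (Theorem 4). The dipole field is its endpoint $\lambda=2$.
4. Twisting the field about the approach axis removes this trade-off for $\varrho<\sqrt2$. The constant $\sqrt2$ is optimal among potential fields (Theorem 5).

The geometric half of Theorem 2 is a one-sided counterpart of the link between taut and Dupin surfaces, due to Banchoff [11] and Thorbergsson [12]. We borrow from [12] the use of curvature circles to complete descending cells. The two-sided property allows only spheres and ring cyclides [11], whereas the one-sided property allows every genus.

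Section II states the problem. Section III analyzes traps, Section IV classifies trap-free environments, and Section V treats other fields. Examples and conclusions follow in Sections VI and VII.

*Notations:* Smooth means $C^\infty$. "Null" and "almost every" refer to Lebesgue measure. Given a unit vector $e$, we write $w_\perp$ for the component of $w$ orthogonal to $e$. A matrix is Hurwitz if all its eigenvalues have negative real part.

## II. Preliminaries and Problem Formulation

### A. Robots and Navigation Fields

The robot of [1] obeys $\dot R=R\Omega^\wedge$, $\dot p=vRe_x$. It can follow a smooth nonvanishing VF $X$ exactly. It first turns on the spot until $Re_x=\hat X:=X/|X|$, and then applies $v=|X|$ and $R\Omega=\hat X\times(D\hat X)X$. We therefore study integral curves, and do not treat attitude transients during forward motion.

**Definition 1.** A *target pose* consists of a point $g$ and a unit vector $e$. A solution *arrives* if $p\to g$ and $\dot p/|\dot p|\to e$ at the end of its maximal forward interval. A *navigation VF* (N-VF) is a smooth nonvanishing VF $F$ on $\mathbb R^3\setminus\{g\}$ for which almost every solution arrives. Put $u=F/|F|$. The N-VF is

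- *potential* if $u=-\nabla\phi/|\nabla\phi|$ for a smooth function $\phi$;
- *scale-invariant* if $u$ is constant on rays from $g$;
- *of order* $\lambda>1$ if almost every solution satisfies $|(p-g)_\perp|=O(|p-g|^\lambda)$ as it arrives.

A rigid motion carries the field of [1, Theorem 1] to the *dipole field*

$$F_{g,e}=2(e\cdot w)w-|w|^2e=-|w|^4\nabla\phi,\qquad w=p-g,\quad \phi=\frac{e\cdot w}{|w|^2}.\tag{1}$$

In the inverted coordinate $q=w/|w|^2$, we have $\phi=e\cdot q$ and $\dot q=-e$. Hence every solution off the ray $g+\mathbb R_+e$ arrives, with $|w_\perp|/|w|^2$ constant. The dipole field is thus a scale-invariant potential N-VF of order $2$.

### B. Obstacles

**Assumption 1.** The obstacle region $\mathcal O\subset\mathbb R^3$ is a static compact 3-manifold, possibly disconnected, with smooth boundary $\Sigma$. The free space $\mathcal W=\mathbb R^3\setminus\mathcal O$ is connected and contains $g$.

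This assumption holds throughout. Let $n$ be the unit normal pointing into $\mathcal W$, and let $S=Dn|_{T\Sigma}$. The eigenvalues $k_1\ge k_2$ of $S$ are the principal curvatures. They are positive for a ball.

A *reactive layer* consists of smooth functions $\Upsilon,\chi$ on $\mathbb R^3$ and a constant $\bar c>1$ with the following properties.

- $\mathcal O=\{\Upsilon\le1\}$.
- The set $\mathcal A=\{1\le\Upsilon\le\bar c\}$ is compact and contains neither $g$ nor a critical point of $\Upsilon$.
- $\chi=0$ on $\mathcal O$, $0<\chi\le1$ on $\mathcal W$, and $\chi=1$ on $\mathcal W\setminus\mathcal A$.

The avoidance rule of [1] replaces $F$ by

$$X=\chi F+(1-\chi)(\nabla\Upsilon\times F)\times\nabla\Upsilon.\tag{2}$$

This field satisfies

$$X\cdot\nabla\Upsilon=\chi\,F\cdot\nabla\Upsilon,\qquad X\cdot F=\chi|F|^2+(1-\chi)|\nabla\Upsilon\times F|^2.\tag{3}$$

Therefore $\Sigma$ and $\mathcal W$ are invariant, and $X\ne0$ on $\mathcal W\setminus\{g\}$. Where $F\parallel\nabla\Upsilon$, the field in [1] differs from (2) by a discontinuous term, which is discussed in Remark 1.

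### C. Problem Formulation

**Definition 2.** An N-VF *succeeds* if, for every reactive layer, almost every solution of $\dot p=X(p)$ in $\mathcal W$ arrives. It is *trapped* if, for every reactive layer, the solutions from some nonempty open subset of $\mathcal W$ stay in $\mathcal A$ forever.

**Problem.** For which $\mathcal O$ does $F_{g,e}$ succeed for all $g\in\mathcal W$ and all $e$? Can another N-VF, used with the same rule (2), do better?

## III. Traps for a Given Target

### A. Stall Points

A *stall* is a point $y\in\Sigma$ with $u(y)=-n(y)$. At a stall, define two operators on $T_y\Sigma$ by

$$L=-Du(y)|_{T_y\Sigma},\qquad M_y=S-L.$$

Extend $n$ as $\nabla\Upsilon/|\nabla\Upsilon|$. At $y$, the function $\chi$ vanishes to infinite order, and $u\cdot n$ attains its minimum. Differentiating (2) therefore gives

$$DX(y)=\kappa(Du+Dn),\qquad \kappa=|F||\nabla\Upsilon|^2>0.\tag{4}$$

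This map takes values in $T_y\Sigma$ and restricts there to $\kappa M_y$.

For a potential field, $L$ is the restriction of the form $\nabla^2\phi/|\nabla\phi|$ to $T_y\Sigma$. Then $M_y$ is symmetric, and

$$\operatorname{Hess}_y(\phi|_\Sigma)=-|\nabla\phi|\,M_y.\tag{5}$$

The next lemma adapts the curvature comparison of [6]–[9] to (2). It allows stalls that are not isolated.

**Lemma 1.** *Let $F$ be an N-VF.*

1. *If $M_y$ is Hurwitz at some stall, then $F$ is trapped.*
2. *If $F$ is potential and $M_y$ has a positive eigenvalue at every stall, then $F$ succeeds.*

*Proof.* 1) Near $y$, use tangential coordinates $\xi$ and $s=\Upsilon-1$. By (3) and (4),

$$\dot s\le0,\qquad \dot\xi=\kappa M_y\xi+O(|\xi|^2+|s|).$$

Choose a positive definite quadratic form $V$ whose derivative along $\kappa M_y\xi$ is $-|\xi|^2$. Where $V=\epsilon^2$ and $0<s<\epsilon^2$, we have $\dot V=-|\xi|^2+O(\epsilon^3)<0$ for small $\epsilon$. So the open set $\{V<\epsilon^2,\ 0<s<\epsilon^2\}\subset\mathcal A$ is forward invariant.

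2) A solution that eventually stays out of $\mathcal A$ follows $F$ from then on. If it does not arrive, then at some rational time it lies in the null set of non-arriving points of $F$. Flow maps are local diffeomorphisms, so the initial points of such solutions form a null set.

Now consider a solution that keeps returning to $\mathcal A$. By (3), $\phi$ decreases along it, so $\phi\ge\min_{\mathcal A}\phi$ at all times. Let $K$ be a compact neighborhood of $\mathcal A$ in $\overline{\mathcal W}\setminus\{g\}$. Each passage from $\mathcal A$ to the outside of $K$ lowers $\phi$ by at least a fixed amount. Hence the solution eventually stays in $K$.

By LaSalle's principle and (3), its limit set is a connected subset of $\{y\in\Sigma:u=\pm n\}$. Near $\{u=n\}$, the function $\Upsilon$ increases along solutions in $\mathcal W$, so the limit set cannot lie there. The solution therefore converges to the set of stalls. The Appendix shows that this happens only for a null set of initial points. ∎

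### B. The Dipole Field

For $y\in\Sigma$, put

$$\sigma(y)=\frac{2\,n(y)\cdot(y-g)}{|y-g|^2}.$$

This is the signed curvature of the sphere or plane through $g$ that is tangent to $\Sigma$ at $y$.

**Theorem 1.** *Fix $g\in\mathcal W$.*

1. *If $\sigma<k_1$ on all of $\Sigma$, then $F_{g,e}$ succeeds for every $e$.*
2. *If $\sigma>k_1$ somewhere, then there is a heading $e$ such that, for every pose near $(g,e)$, the dipole field has a stall with $M_y<0$ and is trapped.*

*Proof.* Put $w=y-g$, and let $Q=I-2ww^{\rm T}/|w|^2$ be the reflection in $w^\perp$. By (1), $u(y)=-Qe$. Hence $y$ is a stall exactly when

$$e=E(y):=Qn=n-\sigma w.$$

Since $u=2\phi w-e$, we have $Du\,\xi=2\phi\,\xi$ for $\xi\perp u$. Since $u\cdot w=e\cdot w$, we have $2\phi=-\sigma$ at a stall. Thus

$$M_y=S-\sigma I.\tag{6}$$

Statement 1 now follows from Lemma 1.

For tangent $\xi$, differentiation gives $d\sigma(\xi)=2w\cdot(S-\sigma I)\xi/|w|^2$. Consequently,

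$$DE=Q(S-\sigma I).\tag{7}$$

Where $\sigma>k_1$, the map $(g,y)\mapsto(g,E(y))$ is therefore a local diffeomorphism. Statement 2 follows from (6) and Lemma 1. ∎

**Remark 1.** Where $F\parallel\nabla\Upsilon$, the rule in [1] adds to (2) a term $(1-\chi)G$ with $G\perp F$. Both identities in (3) remain true. By (5), a stall with $M_y<0$ is a strict local minimum of $\phi$ on $\overline{\mathcal W}$, so nearby solutions still cannot leave. The added term thus removes none of these traps. If the collinear set is null, the term does not change Filippov solutions, and our positive results apply to those solutions as well.

## IV. Environments That Are Trap-Free for Every Pose

### A. Geometric Classification

For $y\in\Sigma$, define

$$h_y(p)=2\,n(y)\cdot(y-p)-k_1(y)|y-p|^2,\qquad \mathcal B_y=\{h_y>0\}.$$

If $k_1>0$, then $\mathcal B_y$ is the open ball of radius $1/k_1$ tangent to $\Sigma$ at $y$ from the obstacle side. Otherwise it is a half-space or the exterior of a ball.

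Where $k_1>k_2$, let $t_1,t_2$ be unit principal directions. We call the curves tangent to $t_1$ the *$k_1$-lines*.

**Definition 3.** The region $\mathcal O$ is a *channel obstacle* if $dk_1(t_1)=0$ wherever $k_1>k_2$.

Typical examples are balls, tubes swept out by a moving ball of varying radius, and smooth junctions of these. The definition concerns the *larger* curvature, so it does not include every solid of revolution.

The next lemma is a case of the completeness of curvature leaves [13]. We give a direct proof.

**Lemma 2.** *Let $\mathcal O$ be a channel obstacle and let $k_1(y)>k_2(y)$. Then the $k_1$-line through $y$ is a full circle, and $h_y$ vanishes on it.*

*Proof.* The derivative of the polynomial $h_y$ with respect to $y$, in a tangent direction $\xi$, is the polynomial

$$p\mapsto2(S-k_1I)\xi\cdot(y-p)-dk_1(\xi)|y-p|^2.\tag{8}$$

It is zero for $\xi=t_1$. So $h_y$ is constant along each $k_1$-line.

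Let $s\mapsto\gamma(s,t)$ be the unit-speed $k_1$-lines issuing from a transversal $t\mapsto\gamma(0,t)$, with $\gamma(0,0)=y$. For each $s$ in the maximal interval of $\gamma(\cdot,0)$, this family is smooth near $(s,0)$. The polynomial $h^t=h_{\gamma(s,t)}$ does not depend on $s$. Let $P_1$ and $P_2$ be its first and second $t$-derivatives at $t=0$.

By (8), $(\partial_th^t)(\gamma(s,t))=0$. Also by (8), at $\gamma(s,0)$ we have

$$\nabla P_1=2(k_1-k_2)\nu\,t_2,\qquad \nu=t_2\cdot\partial_t\gamma.$$

Differentiating the first identity in $t$ gives $P_2+2(k_1-k_2)\nu^2=0$ at that point. Hence

$$|\nabla P_1|^2=-2(k_1-k_2)P_2\quad\text{along }\gamma(\cdot,0).\tag{9}$$

The quadratic parts of $h_y$ and $P_1$ are multiples of $|p|^2$, and their gradients at $y$ are nonzero and orthogonal. Their zero sets are therefore spheres or planes that meet in a circle or line $C$. This curve contains $\gamma(\cdot,0)$.

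On $\{P_1=0\}$, the norm $|\nabla P_1|$ is a positive constant, while $P_2$ is bounded on $\Sigma$. By (9), $k_1-k_2$ is bounded away from zero along $\gamma(\cdot,0)$. So this line is defined for all $s$ and covers $C$. Since $\Sigma$ is bounded, $C$ is a circle. ∎

We also use Morse theory on manifolds with boundary, in the following form.

**Lemma 3** ([14], [15])**.** *Let $\phi$ be a smooth function without critical points on a compact manifold $N$ with boundary, and suppose that $\phi|_{\partial N}$ is Morse. The sublevel sets of $\phi$ change topology only at those critical points of $\phi|_{\partial N}$ where $\phi$ increases into $N$. At such a point of index $j$, a $j$-handle is attached, with a descending disc in $\partial N$ as its core.*

For the potential (1), the critical points of $\phi|_\Sigma$ are the solutions of $E(y)=\pm e$. By (5)–(7), applied to $e$ and to $-e$, they are nondegenerate when both vectors are regular values of $E$. By Sard's theorem, $\phi|_\Sigma$ is thus Morse for almost every $e$.

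**Theorem 2.** *Under Assumption 1, the following are equivalent.*

1. *The dipole field $F_{g,e}$ succeeds for every $g\in\mathcal W$ and every $e$.*
2. *$\mathcal B_y\subset\mathcal O$ for every $y\in\Sigma$.*
3. *$\mathcal O$ is a channel obstacle.*

*If they fail, the dipole field is trapped for a nonempty open set of target poses.*

*Proof.* 1)$\Leftrightarrow$2). We have $h_y(g)=|y-g|^2(\sigma-k_1)$. If 2) holds, then $\{h_y\ge0\}=\overline{\mathcal B_y}\subset\mathcal O$, so $\sigma<k_1$ for every $g\in\mathcal W$. If 2) fails, then some $g\in\mathcal W$ has $\sigma(y)>k_1(y)$. Theorem 1 gives the equivalence and the last assertion.

2)$\Rightarrow$3). Let $\gamma$ be a unit-speed $k_1$-line with $\gamma(0)=y$. The open set $\mathcal B_y$ misses $\Sigma$, so $h_y(\gamma(s))\le0$. Using $n(\gamma)'=k_1\gamma'$ and $n(\gamma)\cdot\gamma'=0$, we obtain

$$\frac{d}{ds}h_y(\gamma(s))=2\gamma'(s)\cdot\int_0^s\big(k_1(\gamma(t))-k_1(y)\big)\gamma'(t)\,dt.$$

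Hence $h_y(\gamma(s))=\frac13dk_1(t_1)s^3+O(s^4)$. This is nonpositive for both signs of $s$ only if $dk_1(t_1)=0$.

3)$\Rightarrow$2). The idea is that a trap must be separated from the target by a mountain pass, and that the circles of Lemma 2 rule out such a pass.

Suppose that 3) holds and 2) fails. By Theorem 1, there is a pose for which $\phi|_\Sigma$ is Morse and some stall has $M_y<0$. Let $N$ be $\overline{\mathcal W}\cup\{\infty\}$ with a small open ball about $g$ removed. In the coordinate $q$, this is a compact connected manifold on which $\phi=e\cdot q$ has no critical point.

Apply Lemma 3. The minimum of $\phi$ on the small sphere gives a $0$-handle. All other handles come from stalls. By (5), the stall with $M_y<0$ gives a second $0$-handle.

Let $y$ be any stall of index one, so that $k_2<\sigma<k_1$ at $y$. Substituting $e=n-\sigma(y-g)$ and $2\phi(y)=-\sigma$ gives, for all $p\ne g$,

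$$2|p-g|^2\big(\phi(y)-\phi(p)\big)=h_y(p)+(k_1-\sigma)|y-p|^2.\tag{10}$$

Let $C\subset\Sigma$ be the circle through $y$ from Lemma 2. By (10), $\phi<\phi(y)$ on $C\setminus\{y\}$. Moreover, $C$ is tangent at $y$ to the descending direction $t_1$. An arc of $C$ therefore joins the two feet of the $1$-handle within the preceding sublevel set.

So no $1$-handle joins different components. No $2$-handle does either, since its attaching set is connected. Thus $N$ has at least two components, a contradiction. ∎

**Remark 2.** The position-only condition of [6] asks the obstacle to contain centers of curvature. With a free terminal heading, the obstacle must contain the whole ball $\mathcal B_y$. That ball osculates the boundary, which is why the condition becomes a differential equation.

### B. Topological Classification

A *handlebody* is a ball with finitely many solid handles, possibly none. It may be embedded in any smooth way.

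**Theorem 3.**

1. *Every component of a channel obstacle is a handlebody.*
2. *Every finite disjoint union of handlebodies in $\mathbb R^3$ is ambient isotopic to a channel obstacle.*
3. *For every $\mathcal O$ satisfying Assumption 1, $\overline{\mathcal W}$ is diffeomorphic to the closed free space of a channel obstacle.*

*Proof.* 1) Choose a pose for which $\phi|_\Sigma$ is Morse, and apply Lemma 3 to $-\phi$ on $\mathcal O$. The handles arise at the stalls. There the Hessian of $-\phi|_\Sigma$ is a positive multiple of $S-\sigma I$, and $\sigma<k_1$ by Theorem 2. So only $0$-handles and $1$-handles occur.

2) The union is a regular neighborhood of a finite graph. After an isotopy, the edges are smooth, and near each vertex they are straight with distinct directions. Put a small ball of radius $r_0$ at each vertex and a tube of radius $\epsilon\ll r_0$ around each edge. The spheres are umbilic, and $k_1=1/\epsilon$ on the tubes.

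Near a junction, the boundary is a surface of revolution. Its radius $\psi(x)$ satisfies

$$\psi^2+x^2=\max\{r_0^2,\ x^2+\epsilon^2\}.$$

Replace the right side by a smooth convex majorant that agrees with it outside a short interval around the corner. Convexity gives $1+\psi'^2+\psi\psi''\ge0$, that is,

$$\frac1{\psi(1+\psi'^2)^{1/2}}\ \ge\ \frac{-\psi''}{(1+\psi'^2)^{3/2}}.$$

The left side is the principal curvature along the parallels, and the right side is that along the meridians. The larger one is thus constant along its own lines. The resulting channel obstacle is a regular neighborhood of the same graph, so it is isotopic to the given union.

3) Fox's theorem [16] states that every compact connected 3-dimensional submanifold of $S^3$ can be re-embedded so that its closed complement is a disjoint union of handlebodies. Apply it to $\overline{\mathcal W}\cup\{\infty\}$, rotate $S^3$ so that $\infty$ is fixed, and use 2). ∎

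**Remark 3.** Pulling back (2) by this diffeomorphism gives a planner in the original environment, and one diffeomorphism serves all target poses. Finding it requires a map. See [17] for transformations of topologically complex workspaces with position targets.

## V. Motion Planning With Other Navigation Fields

We now ask whether the restriction to channel obstacles is peculiar to the formula (1). We test this on ellipsoids, and we take $g=0$.

An ellipsoid with semi-axes $a\ge b\ge c$ has *flatness* $b/c$. At the ends of its shortest axis, its principal curvatures are $c/b^2$ and $c/a^2$. An N-VF *tolerates flatness* $\varrho\ge1$ if it succeeds among every finite family of disjoint ellipsoids of flatness at most $\varrho$ that do not contain $g$.

**Lemma 4.** *If an ellipsoid has flatness at most $\varrho$ and does not contain $g$, then $\sigma<\varrho^2k_1$ on its boundary.*

*Proof.* Write the ellipsoid as $(p-o)^{\rm T}A(p-o)\le1$, and put $\mu=|A(y-o)|$. Then $A(y-o)=\mu n$. Since $g$ is outside,

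$$0<-2\mu\,n\cdot(y-g)+(y-g)^{\rm T}A(y-g)\le|y-g|^2(c^{-2}-\mu\sigma).$$

So $\sigma<1/(\mu c^2)$. The form $S$ is the restriction of $A/\mu$ to the tangent plane. That plane contains a line in the span of the two shorter axes, so $k_1\ge1/(\mu b^2)$. ∎

On the half-space $e\cdot p<0$, we use the coordinates

$$\ell=-e\cdot p,\qquad \tau=-\log\ell,\qquad \theta=p_\perp/\ell.$$

### A. Scale-Invariant Fields

**Theorem 4.** *Let $\lambda>1$ and $\varrho\ge1$. A scale-invariant N-VF of order $\lambda$ that tolerates flatness $\varrho$ exists if and only if $\lambda\varrho^2\le2$.*

*Proof.* *Necessity.* Along an arriving solution, $p/|p|\to-e$ and $u\to e$. Hence $u(-e)=e$. Put $L_0=-Du(-e)|_{e^\perp}$. Near $\theta=0$, solutions obey the autonomous planar equation

$$\frac{d\theta}{d\tau}=\theta+\frac{u_\perp}{u\cdot e}=(I-L_0)\theta+O(|\theta|^2).$$

Almost every solution of $F$ satisfies $|\theta|=O(\exp(-(\lambda-1)\tau))$.

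Suppose that an eigenvalue of $L_0$ had real part less than $\lambda$. By the strong stable manifold theorem, all planar solutions with this decay would eventually lie on a manifold of dimension at most one. The cone over that manifold is null, and so is the set of points flowing into it. This is a contradiction, so both eigenvalues have real part at least $\lambda$.

Choose an orthonormal basis of $e^\perp$ that puts $L_0$ in real Schur form. For real eigenvalues, this form is triangular. For complex eigenvalues, it has equal diagonal entries and off-diagonal entries of opposite signs. In both cases, the diagonal entries are at least $\lambda$ and the off-diagonal entries have nonpositive product.

If $\lambda\varrho^2>2$, take an ellipsoid of flatness $\varrho$ and a number $\ell$ with $2c<\ell<\lambda b^2/c$. Place its shortest axis from $y=-\ell e$ to $-(\ell-2c)e$, and its other axes along the chosen basis. The target is outside, $y$ is a stall, and

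$$M_y=\operatorname{diag}(c/b^2,\ c/a^2)-L_0/\ell.$$

This matrix has negative diagonal entries and positive determinant. It is Hurwitz, so the field is trapped by Lemma 1.

*Sufficiency.* If $\lambda=2$, then $\varrho=1$, and the dipole field works by Lemma 4 and Theorem 1. Otherwise put $\alpha=\lambda-1\in(0,1)$ and $x=e\cdot p$. Define

$$F_\alpha=-p-\alpha r e,\qquad r=\frac{\alpha x+\sqrt{\alpha^2x^2+(1-\alpha^2)|p|^2}}{1-\alpha^2}.\tag{11}$$

Here $r$ is the positive solution of $|p+\alpha re|=r$, so $u=-p/r-\alpha e$. Put $\beta=e\cdot u$. Differentiating the equation for $r$ gives $\nabla r=-u/(1+\alpha\beta)$, so $F_\alpha$ is potential. Along its solutions,

$$\dot p_\perp=-p_\perp,\qquad \dot r=-\frac r{1+\alpha\beta},\qquad \dot\beta=\frac{\alpha(1-\beta^2)}{1+\alpha\beta}.$$

Off the ray $\mathbb R_+e$ we have $\beta>-1$, so $\beta\to1$ exponentially. Thus $|p|\asymp r\asymp\exp(-t/\lambda)$, while $|p_\perp|=O(\exp(-t))$. So $F_\alpha$ is a scale-invariant N-VF of order $\lambda$.

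At a stall, $L=I/r$ and $y=r(n-\alpha e)$. With $s=n\cdot e$,

$$\sigma=\frac2r\cdot\frac{1-\alpha s}{1-2\alpha s+\alpha^2}\ge\frac2{\lambda r},$$

because $(1+\alpha)(1-\alpha s)-(1-2\alpha s+\alpha^2)=\alpha(1-\alpha)(1+s)\ge0$. Lemma 4 now gives $1/r<\lambda\varrho^2k_1/2\le k_1$. Hence $M_y$ has a positive eigenvalue, and Lemma 1 applies. ∎

**Remark 4.** A path that arrives with bounded curvature satisfies $|p_\perp|=O(|p|^2)$. So every scale-invariant N-VF with such paths, potential or not, is trapped by any suitably placed ellipsoid with $b>c$. In this class the dipole field is optimal for ellipsoids. For scale-invariant fields of order above $2$, even a ball creates traps.

### B. Twisted Fields

For a potential field, Lemma 1 shows that a trap requires focusing in *both* transverse directions at the same point. Fast approach, however, requires focusing only on average. We exploit this gap by focusing in one direction, defocusing in the other, and rotating the two directions along the axis. The idea is borrowed from alternating-gradient focusing in particle accelerators [18].

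**Theorem 5.**

1. *For every $\lambda>1$ and $1\le\varrho<\sqrt2$, some potential N-VF of order $\lambda$ tolerates flatness $\varrho$.*
2. *No potential N-VF tolerates flatness $\varrho>\sqrt2$.*

*Proof.* 1) Fix $\alpha\in(0,\frac12)$ with $(1+2\alpha)\varrho^2<2$, and let $r$ be as in (11). Call a smooth function of $z\in\mathbb R^2$ *admissible* if it vanishes for $|z|\ge1$ and, at each point, its Hessian either is at most $\alpha I$ or has an eigenvalue at most $-2$.

*Step 1: a saddle-shaped lens.* Choose a smooth $j\ge0$ on $[0,\infty)$ with $j(s)=3s$ near $0$, $j'\ge-\alpha$ everywhere, and $j=0$ for $s\ge1$. Put

$$\Phi_0(z)=\int_{|z|}^\infty j(s)\,ds.$$

Its Hessian has eigenvalues $-j'\le\alpha$ and $-j/|z|\le0$, and equals $-3I$ on a disc $D$ about $0$.

Put $m=2\lambda+6$ and

$$\Phi_1(z)=\tfrac m2z_1^2\,\zeta(z_1/\eta)\,\zeta(z_2).$$

Here $\zeta$ is a cutoff equal to $1$ near $0$, with support so small that $\Phi_1$ is supported in $D$ for $0<\eta\le1$. Since $\partial_2^2\Phi_1=O(\eta^2)$, we can fix $\eta$ with $|\partial_2^2\Phi_1|\le1$.

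Then $t\Phi_0$ and $\Phi_0+t\Phi_1$ are admissible for $0\le t\le1$, and so are their rotated copies. On a fixed disc $D_0$ about $0$, each is a constant plus a quadratic form. There, $\Phi_0+\Phi_1$ has Hessian $H=\operatorname{diag}(m-3,-3)$.

*Step 2: rotating the lens.* From these functions, build a smooth $\Phi(\tau,z)$ of period $T=T_1+T_2+2$ in $\tau$, with four phases:

- It is zero for a time $T_1$.
- In unit time, it is switched on to $\Phi_0+\Phi_1$ and spun up to angular rate $m$.
- It rotates at that rate for a time $T_2$.
- In unit time, it is stopped and switched off.

Consider

$$dz/d\tau=-\alpha z-\nabla_z\Phi(\tau,z).\tag{12}$$

This equation is linear in $D_0$. In the third phase, its matrix in the rotating frame is $-(\alpha I+H+mJ)$, where $J$ is the quarter turn. The eigenvalues of this matrix are nonreal, with real part $-\alpha-\lambda$.

Hence there is a constant $C\ge1$, independent of $T_1$ and $T_2$, with the following property. The linear transition matrix, started at the beginning of the second phase, has norm at most $C$ for the rest of the period and at most $C\exp(-\lambda T_2)$ at its end.

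Choose $T_1$ so that $2C\exp(-\alpha T_1)$ is less than the radius of $D_0$. The period map of (12) is then linear on $|z|\le2$. Next choose $T_2$ so large that its norm is less than $\exp(-(\lambda-1)T)$.

*Step 3: the field.* For small $\epsilon>0$, put $z=\theta/\epsilon$ and

$$\phi=\log r+\epsilon^2\Phi(\tau,z),\qquad F=-\nabla\phi.$$

The second term is extended by zero outside the cone $|z|\le1$. Outside that cone, $F$ has the direction of $F_\alpha$.

On the larger cone $|z|\le2$, expanding (11) gives

$$\phi=-\tau-\log(1+\alpha)+\epsilon^2\Psi,\qquad \Psi=\tfrac{1+\alpha}2|z|^2+\Phi+O(\epsilon^2).$$

The error is a smooth even function of $z$ alone, and its derivatives obey the same bound. Therefore

$$\ell\,\partial_\ell\phi=1+O(\epsilon^2),\qquad \ell\,\nabla_\perp\phi=\epsilon\nabla_z\Psi,\qquad \ell^2\nabla_\perp^2\phi=\nabla_z^2\Psi,\tag{13}$$

and the other entries of $\ell^2\nabla^2\phi$ are $O(1)$. These estimates are uniform in $\tau$ by periodicity.

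In particular, $F\ne0$ and $u=e+O(\epsilon)$ on this cone. The integral curves satisfy (12) up to a $T$-periodic error that is $O(\epsilon^2)$ in $C^1$ and vanishes at $z=0$. For small $\epsilon$, the disc $|z|\le2$ is thus forward invariant, and its period map fixes $0$ with Lipschitz constant at most $\exp(-(\lambda-1)T)$.

Every solution off $\mathbb R_+e$ enters the cone $|z|\le2$, because those of $F_\alpha$ do. It then satisfies $|z|=O(\ell^{\lambda-1})$. Hence $|p_\perp|=O(\ell^\lambda)$, and $u\to e$ by (13). So $F$ is a potential N-VF of order $\lambda$.

*Step 4: the stalls.* At stalls outside the cone $|z|\le2$, the proof of Theorem 4 shows that $M_y$ has a positive eigenvalue, since $(1+\alpha)\varrho^2<2$.

At a stall inside the cone, (13) shows that the eigenvalues of $\ell L$ are within $O(\epsilon)$ of those of $(1+\alpha)I+\nabla_z^2\Phi$. Admissibility leaves two cases.

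- If $\nabla_z^2\Phi$ has an eigenvalue at most $-2$, then $L$ has a negative eigenvalue. Since $S>0$, the matrix $M_y=S-L$ has a positive one.
- Otherwise $\ell L\le(1+2\alpha+O(\epsilon))I$. Also $\ell\sigma=2+O(\epsilon)$, so Lemma 4 gives $\ell k_1>2/\varrho^2+O(\epsilon)$. By the choice of $\alpha$, $M_y$ again has a positive eigenvalue.

The error bounds do not depend on the ellipsoids. One small $\epsilon$ therefore serves all of them, and Lemma 1 applies.

2) Take an ellipsoid of flatness $\varrho>\sqrt2$ and a number $\ell$ with $2c<\ell<b^2/c$. Let $y$ minimize $\phi$ on the sphere $|p|=\ell$, so that $u(y)=\pm y/\ell$.

If the sign were positive, then $\phi<\phi(y)$ on a nonempty open set outside the sphere. Solutions of $F$ from that set could never cross the sphere, contrary to Definition 1. So $u(y)=-y/\ell$, and the second-order condition for a minimum gives $L\ge I/\ell$.

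Place the shortest axis of the ellipsoid so that it runs from $y$ toward the origin. The target is outside, $y$ is a stall, and $M_y\le(c/b^2-1/\ell)I<0$. The field is trapped by Lemma 1. ∎

**Remark 5.** The ratio $\sqrt2$ is familiar from curvature conditions for radial attraction, which imposes no heading [6], [8]. Theorem 5 shows that a terminal heading of any order leaves this threshold unchanged. It is an existence result, and we have not optimized its constants.

## VI. Examples

The following three examples are evaluated in closed form.

*A flattened ball.* Let $\mathcal O=\{p_1^2+(p_2^2+p_3^2)/b^2\le1\}$ with $b>1$, and take $g=(s,0,0)$ and $e=(1,0,0)$. The point $(-1,0,0)$ is a stall with $k_1=1/b^2$ and $\sigma=2/(s+1)$. So the dipole field is trapped whenever $1<s<2b^2-1$. More generally, by Lemma 4 and the proof of Theorem 4, an ellipsoid is trap-free for all poses exactly when its two shorter axes are equal.

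*A rounded box.* The simulations in [1] use obstacles from the family $\sum_i(p_i/a_i)^{2m_i}\le1$. Suppose that the $m_i$ are positive integers with $m_1,m_2\ge2$. Then $S=0$ at $(0,0,\pm a_3)$, and the corresponding sets $\mathcal B_y$ are the half-spaces $\{\pm p_3<a_3\}$. They cover $\mathbb R^3$. By Theorem 1, every target position, however distant, has an open set of headings for which the planner is trapped.

*A knotted pipe.* A sufficiently thin tube of radius $\epsilon$ around any smooth knot or link has $k_1=1/\epsilon$. By Theorem 2, the planner succeeds for every target pose, including targets among the strands.

## VII. Conclusion

Under Assumption 1, the dipole field with the avoidance rule (2) succeeds for every target pose exactly among channel obstacles. This condition is geometrically rigid, yet it places no restriction on the diffeomorphism type of the free space. For ellipsoids, scale-invariant fields obey the sharp bound $\lambda\varrho^2\le2$, and twisted potential fields escape it for all $\varrho<\sqrt2$. We have not settled the endpoint $\varrho=\sqrt2$, fields that are neither potential nor scale-invariant, or moving obstacles.

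## Appendix: Completion of the Proof of Lemma 1

Let $Z$ be the compact set of stalls. We show that the initial points of solutions converging to $Z$ form a null set.

By (4), $DX(y)$ has eigenvalues $\mu_1\ge\mu_2$ and $0$, where $\mu_1>0$. The stalls with $\mu_2\ge\mu_1/2$ form a compact set of nondegenerate zeros of $X|_\Sigma$. They are therefore finite in number and isolated in $Z$. At these stalls, let $\Pi_y$ be the spectral projection for $\{\mu_1,\mu_2\}$. At the others, let it be the spectral projection for the simple eigenvalue $\mu_1$.

Then $\Pi$ is continuous on $Z$. Extend it continuously, as a matrix function, to a neighborhood of $Z$, and define the cones

$$\mathcal C_p=\{\xi:|\xi-\Pi_p\xi|\le|\Pi_p\xi|\}.$$

They have nonempty interior for $p$ near $Z$.

The spectral gap is uniform on $Z$. So for large $T$, the time-$T$ map $f$ of $X$ satisfies

$$|Df\,\xi_1|\ge8|\xi_1|,\qquad |Df\,\xi_2|\le\tfrac14|Df\,\xi_1|$$

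at every $y\in Z$, whenever $\xi_1\in\operatorname{im}\Pi_y$, $\xi_2\in\ker\Pi_y$ and $|\xi_2|\le|\xi_1|$. Thus $Df$ maps $\mathcal C_y$ strictly into itself and stretches its vectors by a factor of at least $3$.

By compactness, there is $\eta>0$ with the following property. If $\operatorname{dist}(p,Z)\le\eta$, $|p'-p|\le\eta$ and $p'-p\in\mathcal C_p$, then

$$f(p')-f(p)\in\mathcal C_{f(p)},\qquad |f(p')-f(p)|\ge2|p'-p|.\tag{14}$$

Let $\Lambda$ be the closed set of points $p$ such that $\operatorname{dist}(f^ip,Z)\le\eta$ and $|f^{i+1}p-f^ip|\le\eta/4$ for all $i\ge0$.

Suppose that $p,p'\in\Lambda$, $p'-p\in\mathcal C_p$ and $0<|p'-p|\le\eta$. Put $\delta_i=|f^ip'-f^ip|$. Whenever (14) applies at step $i$, we have

$$2\delta_i\le\delta_{i+1}\le\delta_i+\eta/2.$$

This forces $\delta_i\le\eta/2$ and $\delta_{i+1}\le\eta$, so (14) applies at the next step too. The sequence $\delta_i$ is then bounded and at least doubles at every step, which is impossible.

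Hence each point of $\Lambda$ is the vertex of a truncated solid cone that contains no other point of $\Lambda$. So $\Lambda$ has no Lebesgue density point and is null. Since $f$ fixes $Z$ pointwise, every solution converging to $Z$ starts in the null set $\bigcup_{i\ge0}f^{-i}(\Lambda)$. ∎
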